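# Near-optimal query complexity and time resolution for Hamiltonian structure learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many calls to $e^{-iHt}$ are needed to learn an $n$-qubit Hamiltonian with $m$ unknown, possibly nonlocal Pauli terms, to accuracy $\epsilon$ in each coefficient. Given time reversal, Zhao solved this problem in total evolution time $\widetilde O(m/\epsilon)$, with calls as short as $\epsilon/m^3$. In the same model, we give an efficient algorithm that makes $\widetilde O(m/\epsilon+m^{3/2})$ calls, of total duration $O(\sqrt m\log(m)/\epsilon)$. We also prove that $\Omega(m/\epsilon)$ calls and $\Omega(\sqrt m/\epsilon)$ time are necessary. Consequently, if $\epsilon\le 1/(2\sqrt m)$ and every call must last at least $\tau$, the optimal total evolution time is
$$\widetilde\Theta\big((\sqrt m+m\tau)/\epsilon\big)\qquad\text{for every }\tau\ge0 .$$
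With forward evolution alone, we learn the structure from $\widetilde O(m^{3/2}/\epsilon+m^2)$ calls. If the terms are known, we attain the optimal trade-off above without time reversal, up to an additive cost independent of $\epsilon$. The algorithms rest on an exact identity for a Loschmidt echo of exponentially distributed duration, which replaces the usual short-time expansion.

## 1 Introduction

The interactions of a closed quantum system can be inferred by letting it evolve under control and measuring the result. Protocols of this kind underlie sensing and the calibration of quantum devices. Their cost is usually measured by the total evolution time $t_{\rm total}$, for which the best possible dependence on the accuracy is the Heisenberg scaling $1/\epsilon$.

Total time does not record how often the evolution is interrupted. Many Heisenberg-limited protocols cut it into very short segments and apply a control operation after each one. Two further costs therefore matter: the number $Q$ of calls to the dynamics, and the duration $t_{\min}$ of the shortest call, known as the time resolution. For local Hamiltonians of bounded interaction strength, Heisenberg scaling is compatible with constant resolution [BLMT24].

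Less is known when the terms are nonlocal and must be discovered. Zhao [Zha25] gave an efficient algorithm with time reversal, with $t_{\rm total}=\widetilde O(m/\epsilon)$ and $t_{\min}=\widetilde\Omega(\epsilon/m^3)$. He asked whether the resolution can be improved, and what the right lower bound is. Later work reached the same total time without time reversal [ST25, ACE+25], still at a resolution that vanishes with $\epsilon$. Constant resolution was obtained at a quasi-polynomial cost in $m$ [SLO26].

This leaves the question of how total time and resolution trade against each other. We answer it in Zhao's time-reversal model, up to logarithmic factors, whenever $\epsilon\lesssim1/\sqrt m$. This is the accuracy at which the coefficientwise guarantee implies $\ell_2$ error at most a constant.

### 1.1 Main results

**Problem 1.1.** Let $H=\sum_P\lambda_PP$ be an unknown traceless $n$-qubit Hamiltonian, expanded in Pauli operators. We are given $\epsilon\in(0,1)$, an integer $m\ge2$ and $F>0$ such that
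$$\|\lambda\|_\infty\le1,\qquad \|\lambda\|_2\le F,\qquad \sum_P\min\{1,\lambda_P^2/\epsilon^2\}\le m .$$
With probability at least $2/3$, output the nonzero entries of a vector $\widehat\lambda$ such that

1. $|\widehat\lambda_P-\lambda_P|\le\epsilon$ for every $P$;
2. $\widehat\lambda_P\ne0$ only if $|\lambda_P|>\epsilon/2$.

The promises imply $\|\lambda\|_2\le\sqrt m$, so we assume $F\le\sqrt m$. The problem of [Zha25] is the special case of at most $m$ nonzero coefficients, with $F=\sqrt m$. Tracelessness is no restriction, because our algorithms make only uncontrolled calls, in which the trace is a global phase.

We work with *discrete control*: an experiment interleaves calls to $e^{-iHt}$ with known gates on the system and ancillas. With *time reversal*, $t$ may be negative. A call costs time $|t|$. All resource bounds are worst case.

**Theorem 1.2 (Structure learning with time reversal).** *For every $\tau\ge0$, Problem 1.1 can be solved with time reversal, using only calls with $|t|\ge\tau$, and with*
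$$Q=\widetilde O\Big(\frac{F\sqrt m}{\epsilon}+m^{3/2}\Big),\qquad t_{\rm total}=O\Big(\frac{\sqrt m\log m}{\epsilon}\Big)+\tau Q .$$
*The algorithm uses $\widetilde O(m)$ experiments, $n+1$ ancilla qubits and $\operatorname{poly}(n,m,1/\epsilon)$ quantum and classical computation.*

Already at $\tau=1/m$, this improves the total time, resolution, number of experiments and number of ancillas in Zhao's theorem, for every $\epsilon$. Its leading terms cannot be improved.

**Theorem 1.3 (Lower bounds).** *Let $m$ exceed an absolute constant, and let $2\epsilon\sqrt m\le F\le\sqrt m$. Suppose either that $n\ge m/2$, or that $n\ge\frac32\log_2m$ and $\epsilon\le1/(2\sqrt m)$. Then every algorithm for Problem 1.1 has*
$$Q=\Omega(F\sqrt m/\epsilon),\qquad t_{\rm total}=\Omega(\sqrt m/\epsilon).$$
*This holds even if $H$ is supported on $m$ known terms, only requirement 1 is imposed, and the algorithm has time reversal, controlled calls, adaptivity and any number of ancillas.*

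Since $t_{\rm total}\ge t_{\min}Q$, the two theorems give our main conclusion.

**Corollary 1.4 (Optimal trade-off).** *Let $m$ be sufficiently large, $n\ge\frac32\log_2m$ and $\epsilon\le1/(2\sqrt m)$. With time reversal, structure learning of $m$-term Hamiltonians has query complexity $\widetilde\Theta(m/\epsilon)$. Under the constraint $t_{\min}\ge\tau$, its optimal total evolution time is $\widetilde\Theta((\sqrt m+m\tau)/\epsilon)$.*

In this range, Zhao's total time $\widetilde O(m/\epsilon)$ is thus achievable at constant resolution. The optimal total time is achievable at resolution $1/\sqrt m$, and at no polynomially coarser one.

We also prove two results without time reversal.

**Theorem 1.5 (Structure learning without time reversal).** *Problem 1.1 can be solved from forward evolution with*
$$Q=\widetilde O(Fm/\epsilon+m^2),\qquad t_{\rm total}=O(m\log(m)/\epsilon),\qquad t_{\min}=\Omega(1/m).$$
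*The algorithm uses $\widetilde O(m^2)$ experiments, $n+1$ ancillas and $\operatorname{poly}(n,m,1/\epsilon)$ computation.*

**Theorem 1.6 (Known terms, long forward evolutions).** *Let $H=\sum_{a=1}^m\lambda_aE_a$, where the $E_a$ are known, distinct, nonidentity Pauli operators and $\|\lambda\|_\infty\le1$. For every $\tau\ge0$, calls with $t\ge\tau$ suffice to estimate all $\lambda_a$ to accuracy $\epsilon$, with probability at least $2/3$, using*
$$Q=\widetilde O(m/\epsilon)+\operatorname{poly}(m,1+\tau),\qquad t_{\rm total}=\widetilde O\big((\sqrt m+m\tau)/\epsilon\big)+\operatorname{poly}(m,1+\tau),$$
*and $\operatorname{poly}(n,m,1/\epsilon,1+\tau)$ computation.*

By Theorem 1.3, both $\epsilon$-dependent terms in Theorem 1.6 are optimal up to logarithms.

### 1.2 Related work

The table lists algorithms for $m$ nonlocal terms, with logarithmic factors suppressed. "SL" indicates structure learning.

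| Reference | SL? | Access | $t_{\rm total}$ | $t_{\min}$ |
|---|---|---|---|---|
| [CW23] | No | controlled, $\pm t$ | $\sqrt m/\epsilon$ | $1/m$ |
| [Zha25] | Yes | controlled, $\pm t$ | $m/\epsilon$ | $1/m$ |
| [Zha25] | Yes | $\pm t$ | $m/\epsilon$ | $\epsilon/m^3$ |
| [Zha25] | Yes | forward | $m^3/\epsilon^4$ | $\epsilon^4/m^5$ |
| [HMG+25] | Yes | forward | $m^2/\epsilon$ | vanishes with $\epsilon$ |
| [ST25, ACE+25] | Yes | forward | $m/\epsilon$ | vanishes with $\epsilon$ |
| [SLO26], for $\lVert H\rVert\le1$ | Yes | forward | $m^{K+2-1/K}/\epsilon$ | $m^{-1/K}$ |
| Theorem 1.2 | Yes | $\pm t$ | $(\sqrt m+m\tau)/\epsilon+m^{3/2}\tau$ | any $\tau$ |
| Theorem 1.5 | Yes | forward | $m/\epsilon$ | $1/m$ |
| Theorem 1.6 | No | forward | $(\sqrt m+m\tau)/\epsilon+\operatorname{poly}(m,1+\tau)$ | any $\tau$ |

**Other classes of Hamiltonians.** Huang, Tong, Fang and Su [HTFS23] reached Heisenberg scaling for low-intersection Hamiltonians. Shin and Tong [ShT26] learn sparse local Hamiltonians in time $\widetilde O(m/\epsilon)$, with a step size set by a norm bound. Zhou and Gong [ZG26] treat learning without control. He, Li, Scully, Zhou and Yang [HLS+26] show that learning all $d^2$ coefficients in dimension $d$ takes time $\widetilde\Theta(d/\epsilon)$ at high precision, using short forward evolutions. The rate $\sqrt m/\epsilon$ thus appears already in [CW23, HLS+26]. Our contribution is the optimal number of queries, attained together with this rate, and the resulting trade-off with resolution.

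**Lower bounds.** Chen, Li and Slote [CLS25] show that either the time or the number of calls must be polynomial in the number of parameters. Our proof uses the dimension count of [FGGS99] and a truncation of fractional queries in the spirit of [CGM+09]. Such arguments were applied to packings of reflections in [HKOT23, HLS+26]. We add a known, anticommuting background, which limits what one call can reveal however long it lasts. The relevance of families with a fixed spectrum was pointed out in [DOS24].

**Borrowed techniques.** We halve the error in each round by learning a residual, as in [DOS24, BLMT24, Zha25]. The last promise in Problem 1.1 is a global version of the effective sparsity of [BLMT24]. We find terms by Bell sampling [MO10, Zha25, HMG+25], and estimate them with a reference qubit and Clifford shadows [CW23, HKP20]. Amplitude amplification [BHMT02] has been used with time reversal in Hamiltonian testing [KL25], and our averaging over random steps follows [Cam19]. The factorization of a long echo in (5) is essentially that of [SLO26]. Section 6 adapts gradient estimation [Jor05, HWM+22].

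### 1.3 Technical overview

**An echo of random duration.** Given an estimate $\widehat H$, let $R=H-\widehat H$ and $V(t)=e^{i\widehat Ht}e^{-iHt}$. The approximation $V(t)\approx I-itR$ generally needs $t\ll1/\|\widehat H\|$, which can be as small as $1/m$. We instead draw $t$ from the exponential distribution with mean $s$. The average $D=\mathbb EV(t)-I$ then satisfies
$$iD+s[\widehat H,D]=sR+sDR$$
exactly. The last term is of second order in $R$. Hence the coefficient of $P$ in $R$ can be read from the overlap of $D$ with the known operator $W_P=-iP+s[\widehat H,P]$. This operator has bounded Frobenius norm as long as $s\lesssim1/F$. Calls of length $1/\sqrt m$ can therefore replace calls of length $1/m$.

**Finding the terms.** At such times, Bell sampling need not return a large term $P$ itself. However, $W_P$ is supported on $P$ and its products with the terms of $\widehat H$. One of these operators must be sampled with noticeable probability. Multiplying each sample by each known term gives a short list that contains $P$.

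**Amplifying the signal.** With time reversal, we alternate a reflection about the Choi state of $V(t)$ with a reflection about the maximally entangled state. This costs a constant number of calls per step and needs no controlled evolution. Without time reversal, we take powers of the echo, which amplifies less. If the terms are known, we recover the loss by writing all the coefficients into phases at once.

### 1.4 Discussion

Our bounds leave the following questions open.

1. Is the additive term $m^{3/2}$ in Theorem 1.2 necessary? For $\epsilon\gg F/m$, our upper and lower bounds on $Q$ do not match.
2. Can the optimal query count be reached with neither time reversal nor known terms? Theorem 1.5 misses it by a factor $\sqrt m$. Time reversal provably helps in some testing problems [ACC+26].
3. As in [Zha25, SLO26], $t_{\min}$ restricts only the shortest call, and durations above it can be set exactly. What is the trade-off when durations lie on a coarse grid, or are noisy?

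## 2 Background

### 2.1 Notation and linear algebra

The notation $\widetilde O$ hides factors polylogarithmic in $m/\epsilon$, and in Theorem 1.6 also in $2+\tau$. It never hides a dependence on $n$.

Write $\operatorname{ntr}=2^{-n}\operatorname{tr}$ and $\langle A,B\rangle=\operatorname{ntr}(A^\dagger B)$. For operators, $\|A\|_p=(\operatorname{ntr}|A|^p)^{1/p}$ is the *normalized* Schatten norm and $\|A\|$ is the operator norm. The Pauli operators are orthonormal, so $\|H\|_2=\|\lambda\|_2$. We use Hölder's inequality and $\|A\|_1\le\|A\|_2$ freely.

Let $|\Omega\rangle=2^{-n/2}\sum_b|b\rangle|b\rangle$ and $|A\rangle=(A\otimes I)|\Omega\rangle$, so that $\langle A|B\rangle=\langle A,B\rangle$. The states $|P\rangle$ form the Bell basis. When Pauli operators serve as labels, we multiply them modulo phases.

### 2.2 Classical shadows

**Proposition 2.1 ([HKP20]).** *Let $O_1,\dots,O_K$ be Hermitian $q$-qubit operators with $\operatorname{tr}O_j^2\le b$. Measure $O(b\alpha^{-2}\log(2K/\zeta))$ copies of $\rho$ in independent random Clifford bases. With probability at least $1-\zeta$, the outcomes determine every $\operatorname{tr}(O_j\rho)$ to accuracy $\alpha$. The estimates are medians of means of $(2^q+1)\langle v|O_j|v\rangle-\operatorname{tr}O_j$ over the observed stabilizer states $v$.*

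Our observables have $O(m)$ nonzero entries in a fixed stabilizer basis. The amplitudes of $v$ in that basis are efficiently computable up to a common phase, so the estimates take polynomial time.

## 3 Decoding the residual Hamiltonian from an echo

Throughout, $\widehat H=\sum_P\widehat\lambda_PP$ is a known traceless Hamiltonian, and
$$R=H-\widehat H=\sum_Pr_PP,\qquad V(t)=e^{i\widehat Ht}e^{-iHt}.$$

### 3.1 The averaged echo

**Lemma 3.1.** *For $t\ge0$,*
$$\|V(t)-I\|_2\le t\|R\|_2,\qquad\|V(t)-I\|\le t\|R\|,$$
$$\|[\widehat H,V(t)]\|_2\le2\|R\|_2,\qquad|\operatorname{ntr}V(t)-1|\le\tfrac12t^2\|R\|_2^2 .$$
*If $t$ is exponentially distributed with mean $s$ and $D=\mathbb EV(t)-I$, then*
$$iD+s[\widehat H,D]=sR+sDR.\tag{1}$$

*Proof.* The derivative of the echo has two forms:
$$V'(t)=-ie^{i\widehat Ht}Re^{-iHt}=i[\widehat H,V(t)]-iV(t)R .$$
Integrating the first form gives the first two bounds. Comparing the two forms gives the third. Since $R$ and commutators are traceless, $\operatorname{ntr}V'(t)=-i\operatorname{ntr}((V(t)-I)R)$. This has modulus at most $t\|R\|_2^2$, and integrating gives the fourth bound.

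Integration by parts against the density $e^{-t/s}/s$ gives $D=s\,\mathbb EV'(t)$. By the second form, $D=is[\widehat H,D]-is(I+D)R$. Multiplying by $i$ and rearranging gives (1). ∎

### 3.2 Decoding operators

**Definition 3.2.** The vector $\widehat\lambda$ is an *$\eta$-estimate* if $|r_P|\le\min\{\eta,|\lambda_P|\}$ for every $P$, and $\widehat\lambda_P\ne0$ only when $|\lambda_P|>\eta/2$.

The zero vector is an $\eta$-estimate for $\eta\ge1$. An $\epsilon$-estimate solves Problem 1.1.

Until the end of Section 5, let $\widehat\lambda$ be an $\eta$-estimate with $\eta\ge2\epsilon$. At most $m$ coefficients of $H$ exceed $\epsilon$ in magnitude. Moreover, $r_P^2\le\eta^2\min\{1,\lambda_P^2/\epsilon^2\}$ and $|\widehat\lambda_P|\le2|\lambda_P|$. Hence
$$|\operatorname{supp}\widehat\lambda|\le m,\qquad|\{P:|r_P|>\eta/2\}|\le m,\qquad\|R\|_2\le\eta\sqrt m,\qquad\|\widehat H\|_2\le2F.\tag{2}$$
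Set
$$s=\min\Big\{\frac1{4F},\frac1{800\,\eta m}\Big\},\qquad\theta=\eta\sqrt m,\qquad\varphi=s\theta\le\frac1{800}.$$
Random durations are independent and exponential with mean $s$, so $\mathbb Et^2=2s^2$. Define
$$W_P=-iP+s[\widehat H,P],\qquad\mathcal N(P)=\{PE:E\in\operatorname{supp}\widehat\lambda\cup\{I\}\}.$$
By cyclicity of the trace,
$$\langle W_P,A\rangle=\operatorname{ntr}\big(P(iA+s[\widehat H,A])\big).\tag{3}$$

**Lemma 3.3.** *For $P\ne I$, the operator $W_P$ lies in the span of $\mathcal N(P)$, and*
$$\langle W_P,I\rangle=0,\qquad\|W_P\|_2\le2,\qquad|\langle W_P,D\rangle-sr_P|\le\varphi^2 .$$

*Proof.* The claim about the span and the first equality are immediate. Next, $\|W_P\|_2\le1+2s\|\widehat H\|_2\le2$. Finally, (1) and (3) give $\langle W_P,D\rangle-sr_P=s\operatorname{ntr}(PDR)$. Its modulus is at most $s\|D\|_2\|R\|_2\le s^2\theta^2$. ∎

### 3.3 Identifying and estimating the terms

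On $2n+1$ qubits, define
$$O_P=X\otimes\big(|\Omega\rangle\langle W_P|+|W_P\rangle\langle\Omega|\big).$$

**Definition 3.4.** A state $\rho$ is a *probe with gain $g>0$* if $|g^{-1}\operatorname{tr}(O_P\rho)-r_P|\le\eta/16$ for all $P\ne I$.

**Lemma 3.5.** *Let $\rho$ be a probe with known gain $g$, and let $0<\gamma\le\min\{1,g\eta\}$. From $O(\gamma^{-2}\log(m/(\gamma\zeta)))$ copies of $\rho$, one can efficiently compute an $(\eta/2)$-estimate with probability at least $1-\zeta/2$.*

*Proof.* **Identification.** Measure the last $2n$ qubits of $\rho$ in the Bell basis, and let $p_P$ be the probability of an outcome in $\mathcal N(P)$. By Cauchy–Schwarz and Lemma 3.3,
$$|\operatorname{tr}(O_P\rho)|\le2\sqrt{\operatorname{tr}\big((I\otimes|W_P\rangle\langle W_P|)\rho\big)}\le4\sqrt{p_P}.$$
If $|r_P|>\eta/2$, the left side is at least $7\gamma/16$, so $p_P\ge\gamma^2/100$.

Take $N_1=\lceil100\gamma^{-2}\log(4m/\zeta)\rceil$ samples $B_1,\dots,B_{N_1}$. By (2) and a union bound, with probability at least $1-\zeta/4$ they meet $\mathcal N(P)$ for every such $P$. Since $B\in\mathcal N(P)$ if and only if $P\in\mathcal N(B)$, the set
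$$\mathcal C=\Big(\mathcal N(I)\cup\bigcup_j\mathcal N(B_j)\Big)\setminus\{I\}$$
then contains every $P$ with $|r_P|>\eta/2$. It also contains $\operatorname{supp}\widehat\lambda$, and $|\mathcal C|\le(N_1+1)(m+1)$.

**Estimation.** We have $\operatorname{tr}O_P^2=4\|W_P\|_2^2\le16$. Apply Proposition 2.1 to fresh copies, for all $P\in\mathcal C$, with accuracy $\gamma/16$ and failure probability $\zeta/4$. Divide each estimate by $g$ and add $\widehat\lambda_P$. This gives numbers $\mu_P$ with $|\mu_P-\lambda_P|\le\eta/8$.

**Thresholding.** Set $\widehat\lambda'_P=\mu_P$ if $P\in\mathcal C$ and $|\mu_P|>3\eta/8$, and set $\widehat\lambda'_P=0$ otherwise. There are three cases.

- A retained term has $|\lambda_P|>\eta/4$ and error at most $\eta/8$.
- A discarded term of $\mathcal C$ has $|\lambda_P|\le\eta/2$.
- A term outside $\mathcal C$ has $|\lambda_P|=|r_P|\le\eta/2$.

Thus $\widehat\lambda'$ is an $(\eta/2)$-estimate. ∎

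### 3.4 The bootstrap

Let $J=\lceil\log_2(1/\epsilon)\rceil$. Start from $\widehat\lambda=0$. For $j=0,\dots,J-1$, apply Lemma 3.5 with
$$\eta_j=2^{J-j}\epsilon,\qquad\zeta_j=\frac1{6(J-j)^2}.$$
Since $1\le\eta_0<2$, the output is an $\epsilon$-estimate if every round succeeds. We also have
$$\sum_j\zeta_j\le\frac{\pi^2}{36}<0.28,\qquad\sum_j\frac{\log(m/\zeta_j)}{\eta_j}=O\Big(\frac{\log m}\epsilon\Big).\tag{4}$$

The unused failure probability $\zeta_j/2$ of each round covers two implementation details.

First, we draw all random durations of a round in advance, and abort if their sum exceeds twice its mean. For $N$ independent exponentials, a Chernoff bound gives probability at most $(2/e)^N$. This is at most $\zeta_j/4$ for our sample sizes.

Second, we implement $e^{\pm i\widehat Ht}$ by a product formula, with total error at most $\zeta_j/4$ in the round. This takes polynomially many gates, no ancillas and no calls. We also abort if $\widehat\lambda$ violates the first or last bound in (2), so the running time stays polynomial after a failure.

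It remains to prepare probes.

## 4 Structure learning with time reversal

Let $\Gamma=2|\Omega\rangle\langle\Omega|-I$, and define
$$G(t)=(V(t)\otimes I)\,\Gamma\,(V(t)^\dagger\otimes I)\,\Gamma=\big(2|V(t)\rangle\langle V(t)|-I\big)\Gamma .$$
To control $G(t)$, it suffices to control the two copies of $\Gamma$. When the control is off, the echoes cancel. A controlled $G(t)$ therefore costs two uncontrolled calls.

We first show that $G(t)$ acts on average as a small rotation. Let $y(t)$ be the component of $|V(t)\rangle$ orthogonal to $|\Omega\rangle$. Put $\bar y=\mathbb Ey(t)$ and
$$K=2\big(|\bar y\rangle\langle\Omega|-|\Omega\rangle\langle\bar y|\big).$$

**Lemma 4.1.** *We have $\|\bar y\|\le\varphi$ and $\|\mathbb EG(t)-e^K\|\le8\varphi^2$.*

*Proof.* Write $|V(t)\rangle=(1+\alpha)|\Omega\rangle+|y\rangle$. Lemma 3.1 gives $\|y\|\le t\theta$ and $|\alpha|\le t^2\theta^2/2$. The first claim follows by averaging. Using $|1+\alpha|^2=1-\|y\|^2$,
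$$|V(t)\rangle\langle V(t)|-|\Omega\rangle\langle\Omega|=|y\rangle\langle\Omega|+|\Omega\rangle\langle y|+\mathcal E,$$
where
$$\mathcal E=\big(|y\rangle\langle y|-\|y\|^2|\Omega\rangle\langle\Omega|\big)+\big(\alpha|\Omega\rangle\langle y|+\bar\alpha|y\rangle\langle\Omega|\big).$$
Since $\|y\|\le1$, we get $\|\mathcal E\|\le\|y\|^2+|\alpha|\le\frac32t^2\theta^2$. Now $\langle\Omega|\Gamma=\langle\Omega|$ and $\langle y|\Gamma=-\langle y|$, so
$$G(t)=I+2\big(|y\rangle\langle\Omega|-|\Omega\rangle\langle y|\big)+2\mathcal E\Gamma .$$
Averaging gives $\|\mathbb EG(t)-I-K\|\le6\varphi^2$. The operator $K$ is anti-Hermitian with norm at most $2\varphi$, so $\|e^K-I-K\|\le\|K\|^2/2\le2\varphi^2$. ∎

**Lemma 4.2.** *Let $k=\lfloor1/(5\varphi)\rfloor$. The mixture over $t_1,\dots,t_k$ of the states*
$$\tfrac1{\sqrt2}\big(|0\rangle|\Omega\rangle+|1\rangle\,G(t_k)\cdots G(t_1)|\Omega\rangle\big)$$
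*is a probe with gain $g=2ks$, and $g\eta\ge1/(3\sqrt m)$.*

*Proof.* Call the mixture $\rho$. By independence and $\langle W_P|\Omega\rangle=0$,
$$\operatorname{tr}(O_P\rho)=\operatorname{Re}\langle W_P|(\mathbb EG)^k|\Omega\rangle .$$
Both $\mathbb EG$ and $e^K$ are contractions, so telescoping gives $\|(\mathbb EG)^k-e^{kK}\|\le8k\varphi^2$.

The operator $e^{kK}$ rotates $|\Omega\rangle$ towards $\bar y$ by the angle $2k\|\bar y\|$. Also, $\langle W_P|\bar y\rangle=\langle W_P,D\rangle$. Therefore
$$\langle W_P|e^{kK}|\Omega\rangle=2k\sigma\langle W_P,D\rangle,\qquad\sigma=\frac{\sin(2k\|\bar y\|)}{2k\|\bar y\|},$$
with $\sigma=1$ if $\bar y=0$. The angle is at most $2/5$, so $1-\frac2{75}\le\sigma\le1$. By Lemma 3.3,
$$\Big|\frac{\operatorname{tr}(O_P\rho)}{2ks}-r_P\Big|\le\frac{2\eta}{75}+\frac{\varphi^2}s+\frac{2\cdot8k\varphi^2}{2ks}\le\Big(\frac2{75}+\frac9{800}\Big)\eta<\frac\eta{16},$$
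where we used $\varphi^2/s=s\eta^2m\le\eta/800$. Finally, $k\varphi\ge\frac15-\frac1{800}>\frac16$, so $g\eta=2k\varphi/\sqrt m\ge1/(3\sqrt m)$. ∎

*Proof of Theorem 1.2.* Run the bootstrap with these probes. A round uses $N=O(m\log(m/\zeta))$ copies, each on $2n+1$ qubits. To respect the resolution, implement each evolution as
$$e^{\mp iHt}=e^{\mp iH(t+\tau)}e^{\pm iH\tau}.$$
Then $G(t)$ takes four calls, of total duration $2t+4\tau$.

Since $k\le1/(5s\eta\sqrt m)$ and $1/s=O(F+\eta m)$, the number of calls in a round is
$$4Nk=O\Big(\Big(\frac{F\sqrt m}\eta+m^{3/2}\Big)\log\frac m\zeta\Big).$$
Apart from the padding of $\tau$ per call, their total duration is at most $4Nks=O(\sqrt m\log(m/\zeta)/\eta)$. Summing over the rounds with (4) proves the theorem. ∎

## 5 Structure learning without time reversal

The padding above used a negative time. In its place, we compare two forward echoes. For $h\ge0$, let
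$$A(t)=V(h+t),\qquad B(t)=e^{i\widehat Ht}V(h)e^{-i\widehat Ht}.$$
Each takes one forward call of duration at least $h$, and direct multiplication gives
$$A(t)=B(t)V(t).\tag{5}$$
In this section, $h=s$.

The functional $\langle W_P,\cdot\rangle$ is nearly additive on products of unitaries close to the identity. We measure closeness by
$$\nu(U)=\|U-I\|_2+s\|[\widehat H,U]\|_2 .$$

**Lemma 5.1.** *For unitaries $U,U'$ and $P\ne I$, we have $\nu(UU')\le\nu(U)+\nu(U')$, $|\langle W_P,U\rangle|\le\nu(U)$, and*
$$|\langle W_P,UU'\rangle-\langle W_P,U\rangle-\langle W_P,U'\rangle|\le\nu(U)\nu(U').$$

*Proof.* The first claim follows from unitary invariance and the Leibniz rule for commutators. The second follows from (3) applied to $U-I$. The left side of the third equals $|\langle W_P,(U-I)(U'-I)\rangle|$. By (3), the Leibniz rule and Cauchy–Schwarz, it is at most
$$\|U-I\|_2\|U'-I\|_2+s\|[\widehat H,U]\|_2\|U'-I\|_2+s\|U-I\|_2\|[\widehat H,U']\|_2,$$
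which is at most $\nu(U)\nu(U')$. ∎

**Lemma 5.2.** *Let $k=\lfloor1/(800s\eta m)\rfloor\ge1$. Draw $t$, and prepare $|+\rangle|A(t)^k\rangle$ or $|-\rangle|B(t)^k\rangle$ with equal probability. The resulting state $\rho$ is a probe with gain $g=ks$, and $g\eta\ge1/(1600m)$.*

*Proof.* Put $f(U)=\operatorname{Re}\big(\overline{\operatorname{ntr}U^k}\,\langle W_P,U^k\rangle\big)$. Then $\operatorname{tr}(O_P\rho)=\mathbb E[f(A(t))-f(B(t))]$. By Lemma 5.1,
$$|\langle W_P,U^k\rangle-k\langle W_P,U\rangle|\le\tfrac12k^2\nu(U)^2,$$
and both $|\operatorname{ntr}U^k-1|$ and $|\langle W_P,U^k\rangle|$ are at most $k\nu(U)$. Hence
$$|f(U)-k\operatorname{Re}\langle W_P,U\rangle|\le\tfrac32k^2\nu(U)^2 .$$

Lemma 3.1 gives $\nu(V(t))\le(t+2s)\theta$. Conjugation by $e^{i\widehat Ht}$ preserves $\nu$. Therefore $\nu(B(t))\le3\varphi$ and $\mathbb E\nu(A(t))^2\le\theta^2\,\mathbb E(t+3s)^2=17\varphi^2$. By (5) and Lemma 5.1,
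$$\big|\mathbb E\langle W_P,A(t)-B(t)\rangle-\langle W_P,D\rangle\big|\le9\varphi^2 .$$
Together with Lemma 3.3, these bounds give
$$|\operatorname{tr}(O_P\rho)-ksr_P|\le\tfrac32(17+9)k^2\varphi^2+10k\varphi^2\le49k^2\varphi^2 .$$
After division by $ks$, the error is at most $49ks\eta^2m\le49\eta/800<\eta/16$. The bound on $g\eta$ follows from $\lfloor x\rfloor\ge x/2$ for $x\ge1$. ∎

*Proof of Theorem 1.5.* A round of the bootstrap now uses $N=O(m^2\log(m/\zeta))$ copies. It makes
$$Nk=O\big((Fm/\eta+m^2)\log(m/\zeta)\big)$$
calls, of total duration $O(Nks)=O(m\log(m/\zeta)/\eta)$. Every call lasts at least $s\ge1/(1600m)$. Sum over the rounds with (4). ∎

## 6 Parameter estimation from long forward evolutions

We now prove Theorem 1.6. In this section, the mean duration is $s=1/\sqrt m$, and we use (5) with $h=\tau$. We may assume $\tau\ge s$, since raising $\tau$ to $s$ changes the claimed bounds only by constants.

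Let $\widehat H=\sum_a\widehat\lambda_aE_a$, with $\|\widehat\lambda\|_\infty\le1$ and $\|\lambda-\widehat\lambda\|_\infty\le\eta$. Then $s\|\widehat H\|_2\le1$ and $\|R\|\le m\eta$.

### 6.1 States that depend almost linearly on a sign vector

Define
$$\mathcal L(C)=C+is[\widehat H,C],\qquad\Lambda=3I+s^2\widehat H^2,\qquad z=\operatorname{ntr}\Lambda\in[3,4].$$
Hölder's inequality gives $\|\mathcal L(C)\|_1\le3\|C\|_2$. By cyclicity of the trace and (1),
$$\operatorname{ntr}(\mathcal L(C)D)=\operatorname{ntr}\big(C(D-is[\widehat H,D])\big)=-is\operatorname{ntr}(CR)-is\operatorname{ntr}(CDR).\tag{6}$$
For $\xi\in(0,1/2]$, set $p=\lceil\log_2(1/\xi)\rceil$ and $\kappa=1/\sqrt{8pm}$. For $x\in\{\pm1\}^m$, let
$$C_x=\kappa\sum_ax_aE_a,\qquad\sigma_x=\frac{\Lambda+\mathcal L(C_x)}z .$$
Then $\|C_x\|_2\le1$ and $\operatorname{ntr}\sigma_x=1$. The operator $\sigma_x$ need not be positive, but it is close to a positive one on average.

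**Lemma 6.1.** *There are operators $\rho_x\ge0$ with $\operatorname{ntr}\rho_x=1$ and $\mathbb E_x\|\rho_x-\sigma_x\|_1\le2\xi$, for uniform $x$. Controlled on $x$, the state $|\sqrt{\rho_x}\rangle$ can be prepared up to a phase, to error $\delta$, with $\operatorname{poly}(n,m,1/\delta)$ gates and no calls.*

*Proof.* Expand $\mathbb E_x\operatorname{ntr}C_x^{2p}$. Only index sequences in which every index occurs an even number of times contribute. There are at most $(2p-1)!!\,m^p$ of them, and each contributes at most $\kappa^{2p}$ in modulus. The moment is therefore at most $(2pm\kappa^2)^p=4^{-p}\le\xi^2$.

Obtain $C'_x$ by clipping the eigenvalues of $C_x$ to $[-1,1]$. Then $(C_x-C'_x)^2\le C_x^{2p}$, so $\mathbb E_x\|C_x-C'_x\|_2\le\xi$.

Expanding $(s\widehat H+iC'_x)^\dagger(s\widehat H+iC'_x)\ge0$ gives $is[\widehat H,C'_x]\ge-s^2\widehat H^2-I$. Hence $\Lambda+\mathcal L(C'_x)\ge I$. Put $\sigma'_x=(\Lambda+\mathcal L(C'_x))/z$ and $\rho_x=\sigma'_x/\operatorname{ntr}\sigma'_x$. Then
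$$\|\rho_x-\sigma'_x\|_1=|1-\operatorname{ntr}\sigma'_x|\le\|\sigma'_x-\sigma_x\|_1\le\|C_x-C'_x\|_2 ,$$
which proves the first claim.

For the preparation, block encode $\widehat H$ and, controlled on $x$, the operator $C_x$ as linear combinations of Pauli operators. Sums, products and bounded polynomials of block-encoded Hermitian matrices can be block encoded at cost polynomial in the degree [GSLW19]. The spectrum of $\Lambda+\mathcal L(C'_x)$ lies in $[1,O(m)]$. Clipping and the square root are Lipschitz on the relevant intervals, so polynomials of degree $\operatorname{poly}(m,1/\delta)$ approximate them well enough. Applying the resulting block encoding of the square root to $|\Omega\rangle$ succeeds with probability at least $1/\operatorname{poly}(m)$. Fixed-point amplitude amplification [GSLW19] completes the preparation. ∎

### 6.2 Writing the residual into phases

Fix a sufficiently small absolute constant $c>0$, and set
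$$\xi=\frac c{(\tau m^2)^2},\qquad\eta_*=\frac c{\tau^2m^3\sqrt p}.$$

**Lemma 6.2.** *If $\eta\le\eta_*$, one can halve the error bound $\eta$, with failure probability at most $\zeta/2$, using $O(m\sqrt p\log(m/\zeta)/\eta)$ applications of $A(t)$ and $B(t)$.*

*Proof.* Prepare an $m$-qubit register in the uniform superposition over $x$. One *step* consists of the following two operations, with independent random durations $t,t'$.

1. Prepare $|\sqrt{\rho_x}\rangle$, apply $A(t)\otimes I$, undo the preparation, and reset the workspace.
2. Do the same with $|\sqrt{\rho_{-x}}\rangle$ and $B(t')$.

Only the preparations are controlled on $x$, and their phases cancel. Consider the branch in which the workspace has returned to zero before both resets. In this branch, the amplitude of $x$ is multiplied by a factor with mean
$$a_x=\operatorname{ntr}(\rho_x\bar A)\operatorname{ntr}(\rho_{-x}\bar B),\qquad\bar A=\mathbb EA(t),\quad\bar B=\mathbb EB(t).$$

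Let $u=\tau m\eta\le1$ and $e_x=\|\rho_x-\sigma_x\|_1+\|\rho_{-x}-\sigma_{-x}\|_1$. By Lemma 3.1, the operators $\bar A-I$, $\bar B-I$ and $D$ have norm $O(u)$. By (5), $A-B=(V-I)+(B-I)(V-I)$, so $\|\bar A-\bar B-D\|\le u^2$. Expanding $a_x$ and replacing $\rho_{\pm x}$ by $\sigma_{\pm x}$ gives
$$a_x=1+\frac{\operatorname{ntr}\big(\Lambda(\bar A+\bar B-2I)\big)}z+\frac{\operatorname{ntr}(\mathcal L(C_x)D)}z+O(u^2+ue_x).$$

The first fraction is $O(u)$ and does not depend on $x$. Its real part is $O(u^2)$, because $U+U^\dagger-2I=-(U-I)^\dagger(U-I)$ for every unitary $U$. Call its imaginary part $\omega$. By (6), the second fraction is $-i(s\kappa/z)\sum_ax_ar_a+O(u^2)$, and its leading term is $O(u)$. Thus
$$a_x=b_x+O(u^2+ue_x),\qquad b_x=\exp\Big(i\omega-\frac{is\kappa}z\sum_ax_ar_a\Big).$$

Perform $k=\lceil1/(s\kappa\eta)\rceil=O(m\sqrt p/\eta)$ independent steps. We have $ku=O(\tau m^2\sqrt p)$ and $|a_x|,|b_x|\le1$. By Lemma 6.1 and the choice of $\xi$ and $\eta_*$,
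$$\mathbb E_x|a_x^k-b_x^k|=O(ku^2+ku\xi)=O(\sqrt c).$$
Let $|\chi\rangle=2^{-m/2}\sum_xb_x^k|x\rangle$. The final state $\varrho$ of the register dominates its contribution from the branch above. Jensen's inequality over the durations therefore gives
$$\langle\chi|\varrho|\chi\rangle\ge\big|\mathbb E_x\overline{b_x^k}\,a_x^k\big|^2\ge1-O(\sqrt c).$$
This remains true if each preparation has error $c/k$.

Up to a global phase, $|\chi\rangle$ is the product of the one-qubit states $(e^{-i\vartheta_a}|0\rangle+e^{i\vartheta_a}|1\rangle)/\sqrt2$, where $\vartheta_a=ks\kappa r_a/z$. Measuring $Y$ on qubit $a$ of $|\chi\rangle$ has mean $\sin2\vartheta_a$.

The known factor $ks\kappa\eta/z$ lies in $[1/4,2/3]$. In particular, $|2\vartheta_a|\le4/3<\pi/2$. Estimating this mean to a small constant accuracy therefore determines $r_a$ to within $\eta/2$. For small $c$, the bias from measuring $\varrho$ is less than half of that constant. By Hoeffding's inequality, $O(\log(m/\zeta))$ repetitions suffice for all $a$. Add the estimates to $\widehat\lambda$ and clip the result to $[-1,1]$. ∎

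*Proof of Theorem 1.6.* We first need an estimate of accuracy $\eta_*$ from long calls. For $\delta=c\eta_*/m^2$, consider the states
$$|e^{-iH\tau}E_a\rangle\qquad\text{and}\qquad|e^{-iH(\tau+\delta)}e^{-2i\delta E_a}\rangle .$$
Each takes one permitted call. Their overlap is
$$\operatorname{ntr}\big(E_ae^{-iH\delta}e^{-2i\delta E_a}\big)=-i\delta(\lambda_a+2)+O(\delta^2m^2).$$
Since $\lambda_a+2\in[1,3]$, estimating the squared modulus to accuracy $c\delta^2\eta_*$ determines $\lambda_a$ to accuracy $\eta_*$. Swap tests do this for all $a$, with probability $0.95$, using $\operatorname{poly}(m,1+\tau)$ calls and time.

Now apply Lemma 6.2 until the error is at most $\epsilon$. Use the failure probabilities, time cutoffs and product formulas of Section 3.4. The costs form a geometric series and total $O(m\sqrt p\log(m)/\epsilon)$ calls, of average duration $O(\tau)$. Since $p=O(\log(m(2+\tau)))$, the theorem follows. ∎

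## 7 Lower bounds

Once its classical randomness is fixed, an algorithm is a finite tree. Each node applies either a quantum instrument independent of $H$, with one child per Kraus operator, or a possibly controlled call to $e^{-iHt}$. The time $t\in\mathbb R$ may depend on the node. Each leaf carries an output. The bounds $Q$ and $t_{\rm total}$ hold along every branch.

**Lemma 7.1.** *Let $M$ be sufficiently large, and let $\mathcal X\subset\mathbb R^M$ be finite with $|\mathcal X|\ge\frac12e^{M/16}$. Let $H_0$ be Hermitian, and let $x\mapsto B_x$ be a linear map to Hermitian matrices. Suppose that for some $\Delta,\beta>0$ and all $x\in\mathcal X$,*
$$H_0^2=\Delta^2I,\qquad B_x^2=\beta^2I,\qquad H_0B_x=-B_xH_0 .$$
*If an algorithm identifies a uniform $x\in\mathcal X$ from the dynamics of $H_0+B_x$ with probability at least $2/3$, then*
$$L:=\min\{\beta\,t_{\rm total},\ \beta Q/\Delta\}=\Omega(M).$$

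*Proof.* Fix the randomness so that the average success probability is at least $2/3$. With $\omega=\sqrt{\Delta^2+\beta^2}$, we have $(H_0+B_x)^2=\omega^2I$. Hence
$$e^{-i(H_0+B_x)t}=\Big(\cos(\omega t)I-i\frac{\sin\omega t}\omega H_0\Big)-i\frac{\sin\omega t}\omega B_x .$$
The first term is a contraction independent of $x$. The second is linear in $x$, with norm at most $w(t)=\beta\min\{|t|,1/\Delta\}$. A controlled call has a decomposition with the same properties. Along any branch, the weights $w(t)$ sum to at most $L$.

**Low degree.** Multiply the second term of every call by a complex variable $z$. Let $\psi_x(z)$ be the direct sum, over the leaves, of the resulting unnormalized states. This is a polynomial in $z$, and its $z^j$ coefficient is a vector-valued polynomial of degree $j$ in $x$.

An instrument acts as an isometry into a direct sum, and a modified call has norm at most $e^{|z|w(t)}$. Induction from the leaves gives $\|\psi_x(z)\|\le e^{|z|L}$. By Cauchy's estimate on $|z|=2$, the $z^j$ coefficient has norm at most $e^{2L}2^{-j}$. Discarding the degrees above $\ell=\lceil3L\rceil+4$ therefore changes the true final state $\psi_x(1)$ by at most $e^{2L}2^{-\ell}\le1/16$.

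**Dimension count.** The truncated states lie in one subspace, spanned by the vector coefficients of the monomials of degree at most $\ell$. Let $\Pi$ be the projector onto this subspace. Giving a monomial of degree $j$ the weight $64^{\ell-j}$ and summing over all monomials shows that
$$\operatorname{rank}\Pi\le64^\ell(64/63)^M\le64^\ell e^{M/63}.$$
Let $\Pi_x$ project onto the leaves with output $x$. Then $\|\Pi_x\psi_x(1)\|\le\|\Pi_x\Pi\|+1/16$, and $\sum_x\|\Pi_x\Pi\|^2\le\sum_x\operatorname{tr}(\Pi_x\Pi)\le\operatorname{rank}\Pi$. Taking the root mean square over $x$ gives
$$\sqrt{2/3}\le\sqrt{\operatorname{rank}\Pi/|\mathcal X|}+1/16 .$$
So $\operatorname{rank}\Pi\ge|\mathcal X|/2\ge e^{M/16}/4$. Comparing the two bounds on the rank gives $\ell=\Omega(M)$, and hence $L=\Omega(M)$. ∎

*Proof of Theorem 1.3.* In each case we construct a family as in Lemma 7.1, with
$$M=\Theta(m),\qquad\beta=\Theta(\epsilon\sqrt m),\qquad\Delta=\Theta(F).$$
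Its members will satisfy the promises, lie on a common set of at most $m$ terms, and differ pairwise by more than $2\epsilon$ in some coefficient. A learner then identifies the member. The lemma gives $t_{\rm total}=\Omega(M/\beta)$ and $Q=\Omega(M\Delta/\beta)$, which are the claimed bounds. Unused qubits carry the identity.

**The case $n\ge m/2$.** Let $M=\lfloor m/2\rfloor$, and let $\gamma_1,\dots,\gamma_{2M}$ be the pairwise anticommuting Jordan–Wigner Pauli operators on $M$ qubits. For $x\in\{\pm1\}^M$, take
$$H_0=\frac F{\sqrt m}\sum_{a=1}^M\gamma_{M+a},\qquad B_x=2\epsilon\sum_{a=1}^Mx_a\gamma_a .$$
Here $\Delta^2=F^2M/m$ and $\beta^2=4\epsilon^2M$, and both are at most $F^2/2$. Every coefficient has magnitude at most $1$. Distinct members differ by $4\epsilon$ in some coefficient.

**The case $n\ge\frac32\log_2m$ and $\epsilon\le1/(2\sqrt m)$.** Let $d=2^q$ be the largest power of two with $4d^2\le m$, and set $M=2d^2$ and $\beta=3\epsilon d$. For $U\in\mathrm U(d)$, define on $1+q+2q\le n$ qubits
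$$H_0=\frac F{\sqrt m}\,Z\otimes I\otimes(X+Z)^{\otimes2q},\qquad B_U=\beta\big(|0\rangle\langle1|\otimes U+|1\rangle\langle0|\otimes U^\dagger\big)\otimes I .$$
These operators satisfy the three algebraic conditions of the lemma, with $\Delta=Fd/\sqrt m\in(F/4,F/2]$.

The operator $B_U$ is a real combination of $M$ fixed Pauli operators, and we let $x$ be its coefficient vector. There are at most $3d^2\le m$ terms in total. Since $\beta\le\min\{1,3F/4\}$, both norm promises hold.

It remains to choose the unitaries. For Haar-random $U$, the moment $\mathbb E|\operatorname{tr}U|^{2j}$ is the dimension of the commutant of $\{U^{\otimes j}\}$. By Schur–Weyl duality, it is at most $j!$. Hence $\mathbb Ee^{|\operatorname{tr}U|^2/2}\le2$, and Markov's inequality gives
$$\Pr\big(|\operatorname{tr}U|\ge d/2\big)\le2e^{-d^2/8}.$$
Take a maximal family with $|\operatorname{tr}(U^\dagger U')|<d/2$ for distinct members. Its sets $\{U':|\operatorname{tr}(U^\dagger U')|\ge d/2\}$ cover $\mathrm U(d)$, so it has at least $\frac12e^{d^2/8}=\frac12e^{M/16}$ members. For distinct members,
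$$\|B_U-B_{U'}\|_2^2=\beta^2\big(2-2\operatorname{Re}\operatorname{tr}(U^\dagger U')/d\big)>\beta^2 .$$
Some coefficient therefore differs by more than $\beta/\sqrt M=3\epsilon/\sqrt2>2\epsilon$. ∎

## References

- [ACC+26] R. R. Allen, M. C. Caro, Y. Chen, T. Gur, A. Lowe. The power of time reversal in Hamiltonian property testing. arXiv:2610.04996.
- [ACE+25] A. Abbas, N. Cerrato, F. Escudero Gutiérrez, D. Grinko, F. A. Mele, P. Sinha. Nearly optimal algorithms to learn sparse quantum Hamiltonians in physically motivated distances. arXiv:2509.09813.
- [BHMT02] G. Brassard, P. Høyer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.* 305 (2002).
- [BLMT24] A. Bakshi, A. Liu, A. Moitra, E. Tang. Structure learning of Hamiltonians from real-time evolution. FOCS 2024.
- [Cam19] E. Campbell. Random compiler for fast Hamiltonian simulation. *Phys. Rev. Lett.* 123, 070503 (2019).
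- [CGM+09] R. Cleve, D. Gottesman, M. Mosca, R. Somma, D. Yonge-Mallo. Efficient discrete-time simulations of continuous-time quantum query algorithms. STOC 2009.
- [CLS25] Z. Chen, J. Li, J. Slote. Lower bounds for learning Hamiltonians from time evolution. arXiv:2509.20665.
- [CW23] J. Castaneda, N. Wiebe. Hamiltonian learning via shadow tomography of pseudo-Choi states. arXiv:2308.13020.
- [DOS24] A. Dutkiewicz, T. E. O'Brien, T. Schuster. The advantage of quantum control in many-body Hamiltonian learning. *Quantum* 8, 1537 (2024).
- [FGGS99] E. Farhi, J. Goldstone, S. Gutmann, M. Sipser. Bound on the number of functions that can be distinguished with $k$ quantum queries. *Phys. Rev. A* 60, 4331 (1999).
- [GSLW19] A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019.
- [HKOT23] J. Haah, R. Kothari, R. O'Donnell, E. Tang. Query-optimal estimation of unitary channels in diamond distance. FOCS 2023.
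- [HKP20] H.-Y. Huang, R. Kueng, J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nat. Phys.* 16, 1050 (2020).
- [HLS+26] E. He, Z. Li, N. Scully, S. Zhou, Y. Yang. Optimal classical shadow estimation of unitary channels at Heisenberg limit. arXiv:2606.13638.
- [HMG+25] H.-Y. Hu, M. Ma, W. Gong, Q. Ye, Y. Tong, S. T. Flammia, S. F. Yelin. Ansatz-free Hamiltonian learning with Heisenberg-limited scaling. arXiv:2502.11900.
- [HTFS23] H.-Y. Huang, Y. Tong, D. Fang, Y. Su. Learning many-body Hamiltonians with Heisenberg-limited scaling. *Phys. Rev. Lett.* 130, 200403 (2023).
- [HWM+22] W. J. Huggins, K. Wan, J. McClean, T. E. O'Brien, N. Wiebe, R. Babbush. Nearly optimal quantum algorithm for estimating multiple expectation values. *Phys. Rev. Lett.* 129, 240501 (2022).
- [Jor05] S. P. Jordan. Fast quantum algorithm for numerical gradient estimation. *Phys. Rev. Lett.* 95, 050501 (2005).
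- [KL25] J. Kallaugher, D. Liang. Hamiltonian locality testing via Trotterized postselection. TQC 2025.
- [MO10] A. Montanaro, T. J. Osborne. Quantum Boolean functions. *Chicago J. Theoret. Comput. Sci.* (2010).
- [ShT26] M. Shin, Y. Tong. Hamiltonian learning and certification via eigenphase engineering. arXiv:2609.26596.
- [SLO26] M. Shin, J. Lee, C. Oh. Heisenberg-limited Hamiltonian learning without short-time control. arXiv:2604.27838.
- [ST25] S. D. Sinha, Y. Tong. Improved Hamiltonian learning and sparsity testing through Bell sampling. arXiv:2509.07937.
- [ZG26] T. Zhou, W. Gong. Optimal ansatz-free Hamiltonian learning in situ. arXiv:2606.19486.
- [Zha25] A. Zhao. Learning the structure of any Hamiltonian from minimal assumptions. arXiv:2410.21635.
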